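\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\allowdisplaybreaks
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}
\def\T{\mathsf{T}}
\def\bone{\mathbf{1}}
\def\bR{\mathbb{R}}
\def\cW{\mathcal{W}}
\def\vd{\mathbf{d}}\def\ve{\mathbf{e}}\def\vf{\mathbf{f}}\def\vg{\mathbf{g}}
\def\vs{\mathbf{s}}\def\vw{\mathbf{w}}\def\vx{\mathbf{x}}\def\vy{\mathbf{y}}
\def\vz{\mathbf{z}}
\def\sA{\mathsf{A}}\def\sB{\mathsf{B}}\def\sF{\mathsf{F}}
\def\eps{\varepsilon}
\newcommand{\nk}[1]{\|#1\|_{[k]}}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{A Short Convergence Proof for Push-Pull and Dual Gradient Tracking in Unbalanced Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Zhang, You and Cai that the push-pull gradient algorithm (PPG) reaches stationarity and consensus at the rate $O(1/k)$ for smooth \emph{non-convex} objectives over an unbalanced network. The idea is to measure every error against the $\ell_2$ norm in time of the gradient trackers. Two convolution estimates then give one scalar inequality, which says that the weighted mean of the states performs gradient descent with a small relative error. No adapted matrix norm, coupled recursion or Lyapunov function is needed, and the resulting stepsize range contains the original one. We then deduce the convergence of the distributed dual gradient tracking algorithm (DDGT) for resource allocation, together with its sublinear and linear rates.
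\end{abstract}

\section{Introduction}

In distributed resource allocation, the nodes of a directed network divide a fixed amount of resource so as to minimize the sum of their private costs, and each node talks only to its neighbors. Zhang, You and Cai \cite{zyc} solve this problem by running PPG on its dual, and call the resulting method the DDGT. The dual objective is smooth but need not be strongly convex. Their main theorem \cite[Theorem 1]{zyc} is therefore a convergence result for PPG \emph{without convexity}, and it is this theorem that we prove again.

\subsection{Literature review}

PPG was introduced in \cite{pu,xin}, where it is shown to converge linearly for strongly convex objectives. The difficulty in its analysis is that the consensus error, the tracking error and the gradient all drive one another. Earlier works can be grouped by how they treat this coupling.

The first group keeps a system of one-step inequalities. The proof in \cite{zyc} uses two adapted matrix norms, diagonalizes a $2\times2$ error recursion, bounds the spectra of two $k\times k$ matrices, and discards an initial stretch of iterations. The event-triggered extension \cite{xcss} has the same outline. Lyapunov proofs for gradient tracking, such as \cite{dsk,cn} and, for convex problems with doubly stochastic weights, \cite{alg}, avoid the diagonalization. They need norms in which the mixing contracts, recursions for the squared errors, and weights that make the cross terms cancel.

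The second group unrolls the recursions and compares whole sequences. Finite-horizon $\ell_2$ norms are used for doubly stochastic weights in \cite{xzsx}, and a small-gain cycle is used for strongly convex problems in \cite{nos}. The closest precedent for our argument is the non-convex analysis of an asynchronous method by Tian, Sun and Scutari \cite{tss}, which bounds the accumulated errors by the accumulated squared trackers. We take that choice of reference quantity from them. We describe the network by summed norms of matrix powers, as Liang, Luo and Yuan \cite{lly} do in their multi-step descent analysis of stochastic PPG. Non-convex PPG is also studied with stochastic gradients in \cite{yp} and over time-varying graphs in \cite{fab}. Many of these works cover settings that we do not consider.

\subsection{Our contributions}

Our contribution is the proof; the rates are those of \cite{zyc}. Let $Y_t$ be the matrix of trackers, and let $R_t=Y_t-\pi_B\nabla f(\bar\vx_t)^\T$ be its deviation from its ideal value. We reduce the whole effect of the network to
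\[
\nk{R}\le r+\eps\nk{Y},
\]
where $\nk{\cdot}$ is the $\ell_2$ norm over the times $0,\dots,k$, the constant $r$ comes from the initial state, and $\eps$ is proportional to the stepsize. This follows from the triangle inequality and Lipschitz continuity, and one use of the descent lemma turns it into the rate. There is no system of inequalities to solve and no free parameter to tune. The only outside results used for the main theorem are the Perron--Frobenius theorem and the descent lemma.

The proof covers every stepsize allowed in \cite{zyc}, and the nodes may start from different points. The theorem can thus be restarted at any iteration. This gives the linear rate of the DDGT in a few lines, whereas \cite{zyc} refers for it to the separate analyses in \cite{pu,xin}.

\subsection{Paper organization and notations}

Section \ref{sec2} states the problem, and Section \ref{sec3} recalls the two algorithms. Section \ref{sec4} states the main theorem and derives the results on the DDGT from it. Section \ref{sec5} concludes. The main theorem is proved in parts A and B of the Appendix. Part C only compares stepsize ranges and is not used in any convergence proof.

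We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\bone$ for the all-ones vector. For a sequence $Z=(Z_t)_{t\ge0}$ of vectors or matrices,
\[
\nk{Z}\triangleq\Big(\sum_{t=0}^k\|Z_t\|_F^2\Big)^{1/2}.
\]
A function is $L$-smooth if its gradient is $L$-Lipschitz. Equation numbers of \cite{zyc} refer to its arXiv version.

\section{Problem formulation}\label{sec2}

Node $i\in\{1,\dots,n\}$ holds a cost $F_i:\bR^m\to\bR$, a closed convex set $\cW_i$ and a demand $\vd_i$. With $\vd=\sum_i\vd_i$, the problem is
\begin{equation}\label{primal}
\text{minimize}\ \sum_{i=1}^nF_i(\vw_i)\qquad\text{subject to}\quad\vw_i\in\cW_i,\quad\sum_{i=1}^n\vw_i=\vd .
\end{equation}
The nodes communicate over a directed graph with two weight matrices: a row-stochastic $A=[a_{ij}]$ and a column-stochastic $B=[b_{ij}]$. The entries $a_{ij}$ and $b_{ij}$ are positive if $j=i$ or $j$ can send to $i$, and zero otherwise. We keep the assumptions of \cite{zyc}.

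\begin{assum}[Costs and constraints]\label{as1}
Every $F_i$ is $\mu$-strongly convex, and some point in the relative interior of $\cW_1\times\dots\times\cW_n$ has $\sum_i\vw_i=\vd$.
\end{assum}

\begin{assum}[Network]\label{as2}
The graph is strongly connected.
\end{assum}

Under Assumption \ref{as1}, problem \eqref{primal} has a unique solution $(\vw_1^\star,\dots,\vw_n^\star)$. We denote its value by $F^\star$.

\section{The Push-Pull and Dual Gradient Tracking Algorithms}\label{sec3}

\subsection{The dual problem and PPG}

The dual of \eqref{primal} is the minimization of $f=\sum_if_i$, where
\[
f_i(\vx)=\vx^\T\vd_i-\min_{\vw\in\cW_i}\{F_i(\vw)+\vx^\T\vw\}.
\]
Let $\vw_i(\vx)$ be the minimizer in this formula, and let $f^\star=\inf f$. Three textbook facts hold under Assumption \ref{as1}.
\begin{itemize}
\item $f_i$ is convex and $(1/\mu)$-smooth, with $\nabla f_i(\vx)=\vd_i-\vw_i(\vx)$ \cite[Theorem X.4.2.1]{hul}.
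\item If $\cW_i=\bR^m$ and $F_i$ is $\beta$-smooth, then $f_i$ is $(1/\beta)$-strongly convex \cite[Theorem X.4.2.2]{hul}.
\item There is no duality gap, that is, $f^\star=-F^\star$ \cite[Theorem 28.2]{rock}.
\end{itemize}

PPG applies to any differentiable $f_1,\dots,f_n$. Node $i$ keeps a state $\vx_t^{(i)}$ and a tracker $\vy_t^{(i)}$. Let $X_t$, $Y_t$ and $\nabla\vf_t$ be the $n\times m$ matrices whose $i$-th rows are $\vx_t^{(i)}$, $\vy_t^{(i)}$ and $\nabla f_i(\vx_t^{(i)})$. For a stepsize $\alpha>0$, the iteration is
\begin{equation}\label{ppg}
X_{t+1}=A(X_t-\alpha Y_t),\qquad Y_{t+1}=BY_t+\nabla\vf_{t+1}-\nabla\vf_t .
\end{equation}
We allow any initial state for which
\begin{equation}\label{inv}
Y_t^\T\bone=\sum_{i=1}^n\nabla f_i(\vx_t^{(i)})
\end{equation}
holds at $t=0$, such as the usual choice $Y_0=\nabla\vf_0$. Since $\bone^\T B=\bone^\T$, identity \eqref{inv} then holds for all $t$.

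\subsection{The DDGT as an instance of PPG}\label{sec3b}

The DDGT \cite{zyc} starts from $\overline\vw_0^{(i)}=\vw_0^{(i)}=0$ and $\vs_0^{(i)}=\vd_i$, and iterates
\begin{equation}\label{ddgt}
\begin{aligned}
\overline\vw_{t+1}^{(i)}&=\sum\nolimits_ja_{ij}\big(\overline\vw_t^{(j)}+\alpha\vs_t^{(j)}\big),\\
\vw_{t+1}^{(i)}&=\argmin_{\vw\in\cW_i}\big\{F_i(\vw)-\vw^\T\overline\vw_{t+1}^{(i)}\big\},\\
\vs_{t+1}^{(i)}&=\sum\nolimits_jb_{ij}\vs_t^{(j)}-\big(\vw_{t+1}^{(i)}-\vw_t^{(i)}\big).
\end{aligned}
\end{equation}
Put $\vx_t^{(i)}=-\overline\vw_t^{(i)}$ and $\vy_t^{(i)}=\vs_t^{(i)}$. For $t\ge1$ we have $\vw_t^{(i)}=\vw_i(\vx_t^{(i)})$, so \eqref{ddgt} becomes \eqref{ppg}. The last update preserves $\sum_i(\vs_t^{(i)}+\vw_t^{(i)})=\vd$, which for $t\ge1$ is \eqref{inv}. Hence the DDGT is PPG on the dual problem, started at time $1$ from states that may differ between nodes.

\section{Convergence Analysis}\label{sec4}

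We first treat PPG with general smooth objectives, and then specialize to the DDGT.

\subsection{Convergence of PPG without convexity}

In this subsection the $f_i$ are arbitrary $L$-smooth functions and $f=\sum_if_i$. Let $\pi_A$ and $\pi_B$ be the positive probability vectors with $\pi_A^\T A=\pi_A^\T$ and $B\pi_B=\pi_B$. The network enters through
\begin{equation}\label{net}
\begin{gathered}
a=\sum_{j\ge1}\|A^j-\bone\pi_A^\T\|,\qquad b=\sum_{j\ge0}\|B^j-\pi_B\bone^\T\|,\qquad c=\pi_A^\T\pi_B,\\
K=\sqrt n\,\big(a\|\pi_B\|+b\|\pi_A\|\big)+2ab .
\end{gathered}
\end{equation}
By Lemma \ref{lem1} of the Appendix, these numbers are finite and $c>0$. (In the trivial case $n=1$, set $b=1$.) The weighted mean, the consensus error and the gradient at the mean are
\[
\bar\vx_t=X_t^\T\pi_A,\qquad E_t=X_t-\bone\bar\vx_t^\T,\qquad\vg_t=\nabla f(\bar\vx_t).
\]
The initial state enters through
\[
\Delta=f(\bar\vx_0)-f^\star,\qquad h=(1+a)\|E_0\|_F,\qquad r=b\|Y_0\|_F+L(2b+\sqrt n)h .
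\]
For a common starting point, as in \cite{zyc}, we have $h=0$.

\begin{theo}[PPG without convexity]\label{th1}
Let Assumption \ref{as2} hold, let every $f_i$ be $L$-smooth, and let $f^\star=\inf f$ be finite. Suppose that
\begin{equation}\label{step}
0<\alpha<\bar\alpha\triangleq\frac{c}{(c+\|\pi_A\|\|\pi_B\|)LK},
\end{equation}
and put $\gamma=\alpha c(1-\alpha/\bar\alpha)$, $q=\alpha\|\pi_A\|r/\gamma$ and $p=h+2\alpha ar$. Then, for every $k\ge0$,
\begin{align}
\sum_{t=0}^k\|\nabla f(\bar\vx_t)\|^2&\le S\triangleq\frac\Delta\gamma+q\Big(q+\sqrt{\Delta/\gamma}\Big),\label{grad}\\
\sum_{t=0}^k\|X_t-\bone\bar\vx_t^\T\|_F^2&\le2p^2+8\alpha^2a^2\sum_{t=0}^k\|\nabla f(\bar\vx_t)\|^2,\label{cons}\\
\sum_{t=0}^k\|Y_t\|_F^2&\le8r^2+8\sum_{t=0}^k\|\nabla f(\bar\vx_t)\|^2.\label{track}
\end{align}
In particular, the averages of all three summands over $t=1,\dots,k$ are $O(1/k)$. If $f$ is convex, then also $f(\bar\vx_k)\to f^\star$.
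\end{theo}

The proof is in the Appendix. It requires neither a minimizer of $f$ nor bounded iterates. The next result shows that no stepsize has been lost.

\begin{prop}[Stepsize range]\label{prop1}
Every stepsize admitted by \cite[Theorem 1]{zyc} satisfies \eqref{step}.
\end{prop}

For example, let $A$ and $B$ be doubly stochastic and within $\sigma<1$ of $\bone\bone^\T/n$ in spectral norm. Then $K\le2/(1-\sigma)^2$, so $\bar\alpha\ge(1-\sigma)^2/(4L)$ for every $n$. With $\sigma$ fixed, $\alpha=\bar\alpha/2$ and a common starting point, \eqref{grad} gives the rate $O\big(n(L\Delta+\|Y_0\|_F^2)/k\big)$.

\begin{remark}
Bounds \eqref{grad} and \eqref{cons}, divided by $k$, are the counterparts of (13) and (14) in \cite{zyc}. In both papers the main term is $\Delta/(\gamma k)$ with $\gamma=\alpha c(1-O(\alpha))$. The remaining constants differ, and we do not claim that ours are smaller term by term. Some change is unavoidable, because the printed constants $c_0,c_2$ are multiples of $\|Y_1-\pi_B\bone^\T Y_1\|_\sB$ and overlook the first step. To see this, take
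\[
f_{1,2}(x)=\frac{x^2}2\pm x,\qquad X_0=0,\qquad Y_0=\nabla\vf_0,\qquad
A=\frac16\begin{bmatrix}5&1\\4&2\end{bmatrix},\qquad
B=\frac13\begin{bmatrix}2&2\\1&1\end{bmatrix}.
\]
Then $X_1=Y_1=-\alpha\pi_B$ and $\Delta=c_0=c_2=0$. The right side of (13) in \cite{zyc} vanishes, although $\nabla f(\bar\vx_1)=-6\alpha/5$. This slip does not affect the rate.
\end{remark}

\subsection{Convergence of the allocations}

From now on we apply Theorem \ref{th1} to the dual problem, with $L=1/\mu$ and with time $1$ as the initial time (see Section \ref{sec3b}). The next two results are Theorems 2 and 3 of \cite{zyc}, with our constants.

\begin{theo}[Convergence of the DDGT]\label{th2}
Under Assumptions \ref{as1} and \ref{as2} and condition \eqref{step}, the iterates \eqref{ddgt} satisfy $\vw_k^{(i)}\to\vw_i^\star$ for every $i$.
\end{theo}

\begin{IEEEproof}
The $\mu$-strongly convex function $F_i(\vw)+\vx^\T\vw$ is minimized over $\cW_i$ at $\vw_i(\vx)$. Its value at $\vw_i^\star$ therefore exceeds the minimum by at least $\frac\mu2\|\vw_i(\vx)-\vw_i^\star\|^2$. Summing over $i$ and using $\sum_i\vw_i^\star=\vd$ gives
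\[
\frac\mu2\sum_i\|\vw_i(\vx)-\vw_i^\star\|^2\le F^\star+f(\vx)=f(\vx)-f^\star .
\]
Take $\vx=\bar\vx_k$. Since $\vw_k^{(i)}=\vw_i(\vx_k^{(i)})$ and $\vw_i(\cdot)$ is $(1/\mu)$-Lipschitz,
\begin{equation}\label{recover}
\sum_i\|\vw_k^{(i)}-\vw_i^\star\|^2\le\frac4\mu\big(f(\bar\vx_k)-f^\star\big)+\frac2{\mu^2}\|E_k\|_F^2 .
\end{equation}
Both terms tend to zero by Theorem \ref{th1}.
\end{IEEEproof}

\subsection{Convergence rate of the allocations}

For differentiable costs without local constraints, an allocation is optimal exactly when the marginal costs agree and the total demand is met. The sublinear rate measures the violation of these two conditions.

\begin{theo}[Rates of the DDGT]\label{th3}
In the setting of Theorem \ref{th2}, let $\cW_i=\bR^m$ and let $F_i$ be differentiable for every $i$. Write $\overline{\nabla F_t}=\frac1n\sum_i\nabla F_i(\vw_t^{(i)})$. Then
\[
\frac1k\sum_{t=1}^k\Big(\sum_i\|\nabla F_i(\vw_t^{(i)})-\overline{\nabla F_t}\|^2+\Big\|\sum_i\vw_t^{(i)}-\vd\Big\|^2\Big)
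\le\frac{2S+(1+2n/\mu^2)(2p^2+8\alpha^2a^2S)}k .
\]
If in addition every $F_i$ is $\beta$-smooth, then $\sum_i\|\vw_k^{(i)}-\vw_i^\star\|^2=O(\lambda^k)$ for some $\lambda\in(0,1)$.
\end{theo}

\begin{IEEEproof}
Here $\nabla F_i(\vw_t^{(i)})=-\vx_t^{(i)}$. The arithmetic mean minimizes the sum of squared distances, so the first term in the parentheses is at most $\|E_t\|_F^2$. For the second,
\[
\Big\|\sum_i\vw_t^{(i)}-\vd\Big\|=\Big\|\sum_i\nabla f_i(\vx_t^{(i)})\Big\|\le\|\vg_t\|+\frac{\sqrt n}\mu\|E_t\|_F .
\]
The first claim now follows from \eqref{grad} and \eqref{cons}.

For the second claim we use a tail-sum argument in the manner of Datko \cite{datko}. Put $\Phi_t=\|\vg_t\|^2+\|E_t\|_F^2+\|Y_t\|_F^2$ and $T_k=\sum_{t\ge k}\Phi_t$. The function $f$ is now $(n/\beta)$-strongly convex, so $f(\bar\vx_k)-f^\star\le\frac\beta{2n}\|\vg_k\|^2$. Apply Theorem \ref{th1} with any $k\ge1$ as the initial time. Each of $\Delta,r^2,p^2,q^2$ is then at most a fixed multiple of $\Phi_k$. Hence \eqref{grad}--\eqref{track} give a constant $M>1$, independent of $k$, with
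\[
T_k\le M\Phi_k=M(T_k-T_{k+1}).
\]
Thus $\Phi_k\le T_k\le(1-1/M)^{k-1}T_1$. The right side of \eqref{recover} is $O(\Phi_k)$, which completes the proof.
\end{IEEEproof}

\section{Conclusion}\label{sec5}

We proved the non-convex convergence theorem for PPG by showing that, in the $\ell_2$ norm in time, its weighted mean follows gradient descent with a small relative error. The convergence of the DDGT and both of its rates follow under the same stepsize condition. Strong connectivity was used only to obtain Perron vectors with $a,b<\infty$ and $c>0$, so the proof applies to any stochastic weights with these properties.

\appendix

\subsection{Preliminary results on matrix powers and convolutions}

\begin{lemma}[Perron--Frobenius, {\cite[Section 8.5]{hj}}]\label{lem1}
Under Assumption \ref{as2}, the matrices $A$ and $B$ are primitive. Hence there are unique positive probability vectors with $\pi_A^\T A=\pi_A^\T$ and $B\pi_B=\pi_B$, and
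\[
A_j\triangleq A^j-\bone\pi_A^\T=(I-\bone\pi_A^\T)A^j,\qquad
B_j\triangleq B^j-\pi_B\bone^\T=(I-\pi_B\bone^\T)B^j
\]
tend to zero geometrically as $j\to\infty$.
\end{lemma}

\begin{lemma}[Young's convolution inequality]\label{lem2}
If $Z_t=\sum_{j=0}^tM_jU_{t-j}$ for all $t$, then $\nk Z\le\big(\sum_j\|M_j\|\big)\nk U$.
\end{lemma}

\begin{IEEEproof}
The $j$-th summand is the sequence $U$ delayed by $j$ steps and multiplied by $M_j$. A delay does not increase $\nk\cdot$, so the triangle inequality gives the claim.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{th1}}

Put $R_t=Y_t-\pi_B\vg_t^\T$ and $\eps=\alpha LK$. Since $c\le\|\pi_A\|\|\pi_B\|$, condition \eqref{step} gives $\eps<1/2$.

\medskip
{\bf Step 1: Bound $\nk E$ and $\nk R$ by $\nk Y$}

Let $D_0=Y_0$, and let $D_t=\nabla\vf_t-\nabla\vf_{t-1}$ for $t\ge1$. Unroll the two recursions in \eqref{ppg}, and multiply them by $I-\bone\pi_A^\T$ and $I-\pi_B\bone^\T$, respectively. As $A_t\bone=0$, this gives
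\begin{equation}\label{unroll}
E_t=A_tE_0-\alpha\sum_{j=1}^tA_jY_{t-j},\qquad
R_t=\pi_B(Y_t^\T\bone-\vg_t)^\T+\sum_{j=0}^tB_jD_{t-j}.
\end{equation}
By \eqref{inv}, $\|Y_t^\T\bone-\vg_t\|\le L\sqrt n\|E_t\|_F$. For $t\ge1$ we also have
\[
\|D_t\|_F\le L\|X_t-X_{t-1}\|_F=L\|E_t-E_{t-1}-\alpha\bone\pi_A^\T Y_{t-1}\|_F .
\]
Using $A_0E_0=E_0$ and Lemma \ref{lem2}, we obtain
\begin{align}
\nk E&\le h+\alpha a\nk Y,\label{E}\\
\nk D&\le\|Y_0\|_F+2L\nk E+\alpha L\sqrt n\|\pi_A\|\nk Y,\notag\\
\nk R&\le L\sqrt n\|\pi_B\|\nk E+b\nk D.\notag
\end{align}
Substituting the first two lines into the third yields the key inequality
\begin{equation}\label{key}
\nk R\le r+\eps\nk Y .
\end{equation}
Together with $\nk Y\le\|\pi_B\|\nk\vg+\nk R$, it gives
\begin{equation}\label{RY}
(1-\eps)\nk R\le r+\eps\|\pi_B\|\nk\vg,\qquad\nk Y\le2\big(r+\nk\vg\big).
\end{equation}
The second bound implies \eqref{track}. Inserted in \eqref{E}, it gives $\nk E\le p+2\alpha a\nk\vg$, which implies \eqref{cons}.

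\medskip
{\bf Step 2: Bound $\nk\vg$}

By \eqref{ppg}, the mean takes inexact gradient steps:
\[
\bar\vx_{t+1}=\bar\vx_t-\alpha Y_t^\T\pi_A=\bar\vx_t-\alpha c(\vg_t+\ve_t),\qquad\ve_t\triangleq R_t^\T\pi_A/c .
\]
Since $f$ is $nL$-smooth, the descent lemma \cite[Lemma 1.2.3]{nes} states that
\begin{equation}\label{descent}
\big|f(\bar\vx_{t+1})-f(\bar\vx_t)-\vg_t^\T(\bar\vx_{t+1}-\bar\vx_t)\big|\le\frac{nL}2\|\bar\vx_{t+1}-\bar\vx_t\|^2 .
\end{equation}
We have $b\ge1$, because $B_0$ is a nonzero projection when $n\ge2$. Hence $\sqrt n\|\pi_B\|=\|I-B_0\|\le2b$, so $nc\le2b\sqrt n\|\pi_A\|\le2K$, that is, $nL\alpha c/2\le\eps$. Therefore
\[
\frac{f(\bar\vx_t)-f(\bar\vx_{t+1})}{\alpha c}\ge\vg_t^\T(\vg_t+\ve_t)-\eps\|\vg_t+\ve_t\|^2
=(1-\eps)\|\vg_t\|^2+(1-2\eps)\vg_t^\T\ve_t-\eps\|\ve_t\|^2 .
\]
Sum over $t=0,\dots,k$ and apply the Cauchy--Schwarz inequality. If $\nk\ve\le\nk\vg$, we may also replace $\nk\ve^2$ by $\nk\vg\nk\ve$, and we get
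\[
\Delta\ge\alpha c(1-\eps)\nk\vg\big(\nk\vg-\nk\ve\big).
\]
If $\nk\ve>\nk\vg$, this inequality holds trivially, as $\Delta\ge0$. Now insert $c\nk\ve\le\|\pi_A\|\nk R$ and the first bound in \eqref{RY}. Since $\gamma=\alpha\big(c(1-\eps)-\eps\|\pi_A\|\|\pi_B\|\big)$, the result is
\[
\Delta\ge\gamma\nk\vg\big(\nk\vg-q\big).
\]
Hence $\nk\vg\le q+\sqrt{\Delta/\gamma}$, and then $\nk\vg^2\le\Delta/\gamma+q\nk\vg\le S$. This is \eqref{grad}.

\medskip
{\bf Step 3: Identify the limit when $f$ is convex}

By \eqref{grad} and \eqref{track}, the gradients $\vg_t$ and the steps $\bar\vx_{t+1}-\bar\vx_t$ are square summable. By \eqref{descent}, the increments of $f(\bar\vx_t)$ are then absolutely summable, so $f(\bar\vx_k)$ converges.

Fix $\vz\in\bR^m$. The Cauchy--Schwarz inequality, applied to the steps, gives $\|\bar\vx_k-\vz\|=O(\sqrt k)$. Also $\liminf_k\sqrt k\|\vg_k\|=0$, since $\sum_k\|\vg_k\|^2$ converges and $\sum_k1/k$ does not. By convexity,
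\[
\lim_kf(\bar\vx_k)-f(\vz)\le\liminf_k\|\vg_k\|\|\bar\vx_k-\vz\|=0 .
\]
As $\vz$ is arbitrary, the limit is $f^\star$. \hfill$\blacksquare$

\subsection{Proof of Proposition \ref{prop1}}

We recall the definitions behind conditions (28) and (43) of \cite{zyc}. They involve operator norms with $\|A_1\|_\sA\le\sigma_\sA<1$, $\|B_1\|_\sB\le\sigma_\sB<1$ and $\|B_0\|_\sB=1$. They also involve constants such that $\|M\|_\sA\le\delta_{\sA\sF}\|M\|_F$ and $\|M\|_F\le\delta_{\sF\sA}\|M\|_\sA$, and likewise for $\sB$. Taking $M=I$ shows that $\delta_{\sF\sA},\delta_{\sF\sB}\ge1$. Put
\[
s=\alpha L\sqrt n,\quad
\hat a=\frac{\sigma_\sA\delta_{\sA\sF}}{1-\sigma_\sA},\quad
\hat b=\frac{\delta_{\sB\sF}}{1-\sigma_\sB},\quad
\hat\eps=s(\hat a+\hat b+2\hat a\hat b),\quad
\omega=(1-\sigma_\sA)(1-\sigma_\sB).
\]

For unit vectors $\vx,\vy$, the number $\vy^\T M\vx$ is an eigenvalue of $M\vx\vy^\T$. Hence $|\vy^\T M\vx|\le\|M\|_\sA\|\vx\vy^\T\|_\sA$, and so $\|M\|\le\delta_{\sA\sF}\|M\|_\sA$. The same holds for $\sB$. Since $A_j=A_1^j$ and $B_j=B_1^j$ for $j\ge1$, we get $a\le\hat a$ and $b\le\hat b$. Thus $\alpha LK\le\hat\eps$.

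The constant $\theta$ of \cite{zyc} is the spectral radius of a $2\times2$ matrix that is entrywise at least
\[
P'=\begin{bmatrix}
\sigma_\sA+s\sigma_\sA\delta_{\sA\sF}&\alpha\sigma_\sA\delta_{\sA\sF}\\
L\sqrt n\,\delta_{\sB\sF}(2+s)&\sigma_\sB+s\delta_{\sB\sF}
\end{bmatrix}.
\]
The theorem there requires $\theta<1$: this is the purpose of (28), and its constant $k_0$ is otherwise undefined. Both eigenvalues of the nonnegative matrix $P'$ are real and at most $\theta$, so
\[
(1-\theta)^2\le\det(I-P')=\omega\big[(1-s\hat a)(1-s\hat b)-s(2+s)\hat a\hat b\big]=\omega(1-\hat\eps).
\]

After nonnegative terms are dropped, condition (43) gives $\alpha(L\sqrt n\,c_1+c_3)<c(1-\theta)^2$. By their definition in (31) of \cite{zyc},
\[
c_1\ge\sigma_\sA\delta_{\sA\sF},\qquad
c_3\ge L\sqrt n\,\delta_{\sB\sF}\big(1+3\sigma_\sA\delta_{\sA\sF}/\underline\Psi\big).
\]
Here $\underline\Psi$ is a lower bound, independent of $\alpha$, on an eigenvalue gap that tends to $|\sigma_\sA-\sigma_\sB|$ as $\alpha\to0$. So $\underline\Psi<1$, and
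\[
\omega\hat\eps\le s\big(\sigma_\sA\delta_{\sA\sF}+\delta_{\sB\sF}+2\sigma_\sA\delta_{\sA\sF}\delta_{\sB\sF}\big)
\le\alpha(L\sqrt n\,c_1+c_3)<c\,\omega(1-\hat\eps).
\]
Therefore $\alpha LK\le\hat\eps<c/(c+1)\le c/(c+\|\pi_A\|\|\pi_B\|)$, which is \eqref{step}. \hfill$\blacksquare$

\begin{thebibliography}{18}

\bibitem{zyc} J.~Zhang, K.~You, and K.~Cai, ``Distributed dual gradient tracking for resource allocation in unbalanced networks,'' \emph{IEEE Trans. Signal Process.}, vol.~68, 2020. arXiv:1909.09937.

\bibitem{pu} S.~Pu, W.~Shi, J.~Xu, and A.~Nedi\'c, ``Push-pull gradient methods for distributed optimization in networks,'' arXiv:1810.06653, 2018.

\bibitem{xin} R.~Xin and U.~A. Khan, ``A linear algorithm for optimization over directed graphs with geometric convergence,'' \emph{IEEE Control Syst. Lett.}, vol.~2, no.~3, 2018.

\bibitem{xcss} X.~Xu, X.~Chen, D.~Shi, and L.~Shi, ``Event-triggered dual gradient tracking for distributed resource allocation,'' arXiv:2511.13362, 2025.

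\bibitem{dsk} A.~Daneshmand, G.~Scutari, and V.~Kungurtsev, ``Second-order guarantees of distributed gradient algorithms,'' arXiv:1809.08694, 2018.

\bibitem{cn} G.~Carnevale and G.~Notarstefano, ``Nonconvex distributed optimization via LaSalle and singular perturbations,'' \emph{IEEE Control Syst. Lett.}, vol.~7, 2023.

\bibitem{alg} S.~A. Alghunaim, ``Stochastic gradient tracking over time-varying networks: One-step Lyapunov analysis,'' arXiv:2608.16271, 2026.

\bibitem{xzsx} J.~Xu, S.~Zhu, Y.~C. Soh, and L.~Xie, ``Augmented distributed gradient methods for multi-agent optimization under uncoordinated constant stepsizes,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2015.

\bibitem{nos} A.~Nedi\'c, A.~Olshevsky, and W.~Shi, ``Achieving geometric convergence for distributed optimization over time-varying graphs,'' \emph{SIAM J. Optim.}, vol.~27, no.~4, 2017.

\bibitem{tss} Y.~Tian, Y.~Sun, and G.~Scutari, ``Achieving linear convergence in distributed asynchronous multi-agent optimization,'' arXiv:1803.10359, 2018.

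\bibitem{lly} L.~Liang, G.~Luo, and K.~Yuan, ``On the linear speedup of the push-pull method for decentralized optimization over digraphs,'' arXiv:2506.18075, 2025.

\bibitem{yp} R.~You and S.~Pu, ``Stochastic push-pull for decentralized nonconvex optimization,'' preprint, 2025.

\bibitem{fab} Y.~Ma, X.~Wang, W.~Yao, and J.~Zhang, ``FAB: A first-order AB-based gradient algorithm for distributed bilevel optimization over time-varying directed graphs,'' arXiv:2605.06328, 2026.

\bibitem{hul} J.-B. Hiriart-Urruty and C.~Lemar\'echal, \emph{Convex Analysis and Minimization Algorithms II}. Springer, 1993.

\bibitem{rock} R.~T. Rockafellar, \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{datko} R.~Datko, ``Extending a theorem of A.~M. Liapunov to Hilbert space,'' \emph{J. Math. Anal. Appl.}, vol.~32, 1970.

\bibitem{hj} R.~A. Horn and C.~R. Johnson, \emph{Matrix Analysis}, 2nd~ed. Cambridge University Press, 2012.

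\bibitem{nes} Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\end{thebibliography}

\end{document}
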